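# Two-step accelerated modulus-based iteration and the sweep complexity of symmetric positive definite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study complementarity problems for the map $Az+\Psi(z)$, where $A$ is symmetric positive definite with condition number $\kappa$, and $\Psi$ is diagonal, continuous and nondecreasing. We construct a two-step method that combines one accelerated modulus-based sweep with one linear back substitution. For every splitting $A=M-N$ with $M$ lower triangular and $\sigma=\|M^{-1}N\|_A<1$, the method tuned to $\sigma$ converges from any initial vector with factor $\sigma/(1+\sqrt{1-\sigma^2})$. Under Young's condition for symmetric SOR, this gives $O(\kappa^{1/4}\log(\kappa/\varepsilon))$ iterations, each with the matrix work of one symmetric SOR step. The best triangular splitting, which may be dense, gives the factor $\sqrt{(K-1)/(K+1)}$, where $K$ is the largest energy norm of a truncation to the first $j$ coordinates. We then consider vector unknowns in convex cones of arbitrary dimension that are accessed by projections. In this model, for every $A$, the same number is the optimal asymptotic factor per sweep among all deterministic methods that alternate forward and backward sweeps. It is attained by a variant that solves one system with $A$ per sweep. In the same model, the discrete Laplacian with mesh size $h$ requires order $h^{-1/2}$ lexicographic sweeps per digit, but order $h^{-1}$ steps if all components are projected simultaneously.

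**Keywords** Nonlinear complementarity problems · Modulus-based method · Symmetric SOR · Optimal splitting · Lower complexity bounds

**Mathematics Subject Classification** 90C33 · 65F10 · 65K15 · 68Q25

## 1 Introduction

We are concerned with the nonlinear complementarity problem

$$z\ge 0,\qquad w=Az+\Psi(z)\ge 0,\qquad z^Tw=0, \tag{1.1}$$

where $A\in R^{n\times n}$, $n\ge2$, and inequalities between vectors hold componentwise. Except in Theorem 3.4, we make the following assumption.

**(H)** The matrix $A$ is symmetric positive definite, and $\Psi(z)=(\psi_1(z_1),\dots,\psi_n(z_n))^T$, where each $\psi_i$ is continuous and nondecreasing on $[0,\infty)$.

The problem is then strongly monotone and has a unique solution $z^*$ (Facchinei and Pang 2003). A constant $\Psi$ gives the linear complementarity problem. Obstacle, contact and free boundary problems lead to (1.1) after discretization (Cottle et al. 1992), and the condition number $\kappa$ of $A$ is then large.

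Modulus-based methods rewrite (1.1) as an equation in a vector $x$ and its modulus $|x|$. For the linear problem, the method of Dong and Jiang (2009) solves a shifted system with $A$ in every step and contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Bai (2010) replaced this system by a matrix splitting, and Zhang (2011) used two splittings in turn. Zheng and Yin (2013) introduced the accelerated methods, in which each component of the modulus is used as soon as it has been computed. Kumar et al. (2026) survey the subject.

Huang and Ma (2018) extended the accelerated methods to (1.1) and optimized upper bounds for their convergence factors. They also proposed a two-step accelerated method and suggested that it might be more efficient. Their work raises two questions. How much can be gained by evaluating the modulus one component at a time? What is the best convergence factor that a two-step method can have?

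For linear systems, the main benefit of a forward and a backward sweep is that the pair can be accelerated. Write $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular. Under Young's condition

$$\|D^{-1/2}LD^{-1/2}\|_2\le \tfrac12, \tag{1.2}$$

symmetric SOR (SSOR) with Chebyshev or conjugate gradient acceleration needs only $O(\kappa^{1/4})$ iterations per digit (Young 1971; Axelsson 1972).

We know of no global counterpart of this result for complementarity problems. The difficulty is that projection in the SSOR metric is itself a coupled complementarity problem. Active set methods can precondition on a fixed face (O'Leary 1980), but this does not control the changes of face. The bounds for accelerated proximal gradient methods, including the optimal method of Upadhyaya et al. (2026), involve the square root of a condition number. So do the bounds for the cyclic method of Lin et al. (2023). The closest results are those of Chambolle and Pock (2015), who accelerate alternating minimization over two blocks, and of Li et al. (2019), who accelerate symmetric Gauss–Seidel sweeps when only the first block has a nonsmooth term. In (1.1), every component is constrained.

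We remove this difficulty and address both questions. Put

$$\varrho(s)=\sqrt{\frac{1-s}{1+s}}\le e^{-s},\qquad 0<s\le1,$$

and let $\|\cdot\|_A$ be the energy norm. Our results are as follows.

1. Let $A=M-N$, with $M$ lower triangular and $\|M^{-1}N\|_A^2\le1-s^2$. One modulus-based sweep and one linear back substitution per iteration solve (1.1) with factor $\varrho(s)$, from any initial vector (Theorem 3.1). Under (1.2), the SOR splitting gives $O(\kappa^{1/4}\log(\kappa/\varepsilon))$ iterations (Theorem 3.2).
2. The largest $s$ allowed by any lower triangular $M$, dense or sparse, is exactly $1/K(A)$ (Theorem 4.1). Here
$$K(A)=\max_{1\le j<n}\ \max_{x\ne0}\frac{\|(x_1,\dots,x_j,0,\dots,0)^T\|_A}{\|x\|_A} \tag{1.3}$$
is the basis constant of the coordinate basis in the energy norm.
3. Let the unknowns be vectors in convex cones of arbitrary dimension, accessed by projections. For every $A$, the optimal asymptotic factor of a forward and backward pair of sweeps, over all deterministic methods, is exactly $(K(A)-1)/(K(A)+1)$ (Theorem 4.3). For the discrete Laplacian in this model, lexicographic sweeps need order $\kappa^{1/4}$ steps per digit. Simultaneous projections need order $\kappa^{1/2}$, whatever computation is done between them (Theorem 5.2).

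The upper bounds require no sign pattern, diagonal dominance or strict complementarity. For graph Laplacians a nearly linear time algorithm is known (Chen et al. 2021), and multigrid methods are very effective for scalar elliptic obstacle problems (Gräser and Kornhuber 2009). We do not claim to improve on them for those problems.

Several ingredients have precedents. He et al. (2012) follow a nonlinear forward pass with a linear back substitution in the alternating direction method. Our averaging step is of the kind used by Auslender and Teboulle (2006), and our energy argument follows the control viewpoint of Lessard et al. (2016). Theorem 4.1 is a weighted form of the distance formula of Arveson (1975). The lower bound adapts the resisting oracle of Nemirovsky (1992) and the splitting of a chain into odd and even links used by Arjevani and Shamir (2015).

Section 2 presents the method, and Sect. 3 contains its convergence analysis. The optimal splitting and the lower bounds are derived in Sect. 4. Section 5 treats model problems, and Sect. 6 concludes.

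## 2 Two-step accelerated modulus-based matrix splitting iteration method

We begin with notation and three lemmas. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $(x,y)_A=x^TAy$, and $\|\cdot\|_A$ denotes the associated vector and operator norms. For a splitting $A=M-N$ with $M$ nonsingular, the matrices

$$H=M^{-1}N=I-M^{-1}A,\qquad H^*=M^{-T}N^T=I-M^{-T}A$$

are adjoint with respect to $(\cdot,\cdot)_A$. We call the pair $(M,s)$ *admissible for $A$* if

$$0<s\le1\quad\text{and}\quad \|H\|_A^2\le1-s^2 .$$

An admissible pair remains admissible when $s$ is decreased, or when $M$ is replaced by $M^T$.

**Lemma 2.1** *Let $A$ be symmetric positive definite, $M$ nonsingular, $0<s\le1$ and $W=M+M^T-A$.*

1. *The pair $(M,s)$ is admissible if and only if*
$$W\succeq s^2M^TA^{-1}M. \tag{2.1}$$
*Equivalently, $W$ is positive definite and $s^2MW^{-1}M^T\preceq A$. In this case $x^TMx\ge\frac12\|x\|_A^2$ for all $x$, so the diagonal of $M$ is positive.*
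2. *If $(M,s)$ is admissible for $A$ and $c_1A\preceq\widetilde A\preceq c_2A$ with $c_1>0$, then $(c_2M,\,s\sqrt{c_1/c_2})$ is admissible for $\widetilde A$.*
3. *If $(M,s)$ is admissible for $A$, then $(s^{-2}M^{-1},s)$ is admissible for $A^{-1}$.*

*Proof* By the classical identity $A-H^TAH=AM^{-T}WM^{-1}A$, admissibility means that $M^{-T}WM^{-1}\succeq s^2A^{-1}$. A congruence gives (2.1), and inversion gives the second form. The last assertion of part 1 follows from $W\succeq0$.

For part 2, we have

$$c_2(M+M^T)-\widetilde A\succeq c_2W\succeq c_2s^2M^TA^{-1}M\succeq c_1c_2s^2M^T\widetilde A^{-1}M .$$

For part 3, put $\widehat M=s^{-2}M^{-1}$. Dividing $M^{-T}WM^{-1}\succeq s^2A^{-1}$ by $s^2$ and rearranging gives $\widehat M+\widehat M^T-A^{-1}\succeq s^2\widehat M^TA\widehat M$. □

**Lemma 2.2** (Dym and Gohberg 1981; Grone et al. 1984) *Suppose that the entries $x_{ij}$ with $|i-j|<b$ of a real symmetric matrix are prescribed. The remaining entries can be chosen to make the matrix positive semidefinite if and only if every principal submatrix on $b$ consecutive indices is positive semidefinite.*

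The next lemma is the usual modulus transformation, applied to a triangular problem.

**Lemma 2.3** *Let $\Psi$ be as in (H), let $M$ be triangular with positive diagonal, and let $s>0$ and $\Omega=s\,\mathrm{diag}(M)$. For every $r\in R^n$, the equation*

$$(\Omega+sM)x=(\Omega-sM)|x|+r-\Psi(|x|+x) \tag{2.2}$$

*has a unique solution, which is found by one pass through the components. The vectors $z=|x|+x$ and $w=\Omega(|x|-x)$ satisfy*

$$z\ge0,\qquad w=sMz+\Psi(z)-r\ge0,\qquad z^Tw=0. \tag{2.3}$$

*Proof* Row $i$ of (2.2) reads

$$2sm_{ii}x_i+\psi_i(|x_i|+x_i)=r_i-s\sum_{j\ne i}m_{ij}z_j .$$

Since $M$ is triangular, the right side involves only components that have already been computed. The left side is a continuous, strictly increasing function of $x_i$ with range $R$. Rearranging (2.2) gives the equation in (2.3), and the other conditions hold by the definition of $z$ and $w$. □

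We call this computation a *sweep with data $(M,s,r)$*. For constant $\Psi$ it is explicit and is equivalent to a projected substitution. Otherwise it requires one scalar monotone equation per component, which we assume to be solved exactly. The strictly triangular matrix $\Omega-sM$ multiplies the new modulus, as in the methods of Zheng and Yin (2013) and Huang and Ma (2018).

**Algorithm 2.1** Let $A=M-N$, where $M$ is lower triangular with positive diagonal, and let $0<s\le1$. Choose $z^0\in R^n$ and set $u^0=y^0=z^0$. For $k=0,1,2,\dots$, perform the following steps.

1. Compute $(z^{k+1},w^{k+1})$ by a sweep with data $\big(M,\ s,\ Ny^k-(1-s)Mu^k\big)$, and set
$$g^{k+1}=\Psi(z^{k+1})-w^{k+1},\qquad u^{k+1}=(1-s)u^k+sz^{k+1}. \tag{2.4}$$
2. Solve an upper triangular linear system for $v^{k+1}$, and average:
$$M^Tv^{k+1}=N^Tu^{k+1}-g^{k+1},\qquad y^{k+1}=\frac{v^{k+1}+sz^{k+1}}{1+s}. \tag{2.5}$$

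It follows from (2.3) and (2.4) that

$$Mu^{k+1}=Ny^k-g^{k+1}. \tag{2.6}$$

Thus (2.6) and (2.5) are a forward and a backward splitting step for the same linear system $Au=-g^{k+1}$. The forward step determines the right side, and the backward step keeps it fixed.

Equation (2.6) also supplies the vector $Mu^{k+1}$ for the next iteration. The matrix work per iteration is therefore two triangular passes and one product with each of $N$ and $N^T$. The choices $M=D/\alpha$, $M=D-L$ and $M=D/\alpha-L$ give the Jacobi, Gauss–Seidel and SOR versions. The last has the matrix work of one SSOR step.

## 3 Convergence analysis for the case of positive definite matrices

Let $(M,s)$ be admissible for $A$. We introduce

$$Q=H^*H,\qquad E=(1-s^2)I-Q,\qquad V(u,t)=\|u-sHt\|_A^2+(Et,t)_A .$$

The operators $Q$, $I-Q$ and $E$ commute. They are self-adjoint and positive semidefinite with respect to $(\cdot,\cdot)_A$, so $V\ge0$. We call a triple $(u,y,t)$ *consistent* if

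$$y-u=\big(Q-sH-(1-s)I\big)t. \tag{3.1}$$

The vector $t$ occurs only in the analysis.

**Lemma 3.1** *Let $(u,y,t)$ be consistent, and let $e\in R^n$ be arbitrary. Define $u',v',z',y',t'$ by*

$$\begin{gathered}u'+e=H(y+e),\qquad v'+e=H^*(u'+e),\\ sz'=u'-(1-s)u,\qquad (1+s)y'=v'+sz',\end{gathered} \tag{3.2}$$

$$(1+s)t'=(1-s)t+y+e. \tag{3.3}$$

*Then $(u',y',t')$ is consistent, and*

$$(1+s)V(u',t')+2s(e,z')_A\le(1-s)V(u,t). \tag{3.4}$$

*Proof* By (3.2),

$$\begin{aligned}(1+s)(y'-u')&=v'-su'-(1-s)u\\&=(v'+e)-s(u'+e)-(1-s)(y+e)+(1-s)(y-u)\\&=\big(Q-sH-(1-s)I\big)(y+e)+(1-s)(y-u).\end{aligned}$$

Together with (3.1) and (3.3), this proves consistency.

Now put

$$a=(1+s)t'-Qt,\qquad b=Ht'-(1-s)Ht .$$

Eliminating $y$ from (3.1) and (3.3) gives $u-sHt=a-e$. Applying $H$ to (3.3) gives $u'-sHt'=b-e$. Consequently,

$$sz'=(b-e)-(1-s)(a-e)+sb=(1+s)b-(1-s)a-se .$$

Expanding the squares, we obtain

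$$(1+s)\|b-e\|_A^2-(1-s)\|a-e\|_A^2+2s(e,z')_A=(1+s)\|b\|_A^2-(1-s)\|a\|_A^2. \tag{3.5}$$

On the right side, the terms containing both $t$ and $t'$ cancel, because $(Ht',Ht)_A=(t',Qt)_A$. What remains is

$$\begin{aligned}&(1+s)\big[\|Ht'\|_A^2-(1-s^2)\|t'\|_A^2\big]+(1-s)\big[(1-s^2)\|Ht\|_A^2-\|Qt\|_A^2\big]\\&\qquad=-(1+s)(Et',t')_A+(1-s)(QEt,t)_A .\end{aligned}$$

Since $(QEt,t)_A\le(Et,t)_A$, substitution in (3.5) gives (3.4). □

**Theorem 3.1** *Assume (H). Let $(M,s)$ be admissible for $A$, with $M$ lower triangular. Then, for every $z^0\in R^n$, the iterates of Algorithm 2.1 satisfy $z^k\ge0$ and*

$$\|z^k-z^*\|_A\le\frac3s\,\varrho(s)^k\,\|z^0-z^*\|_A,\qquad k\ge1. \tag{3.6}$$

*In particular, $\lceil s^{-1}\ln(3/(s\varepsilon))\rceil$ iterations reduce the error by a factor $\varepsilon\in(0,1)$. If $\sigma=\|M^{-1}N\|_A$ and $s=\sqrt{1-\sigma^2}$, then $\varrho(s)=\sigma/(1+\sqrt{1-\sigma^2})$.*

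*Proof* Put $w^*=Az^*+\Psi(z^*)$, $g^*=\Psi(z^*)-w^*=-Az^*$ and $e^k=A^{-1}(g^k-g^*)$. By monotonicity and complementarity, for $k\ge1$,

$$(e^k,z^k-z^*)_A=(\Psi(z^k)-\Psi(z^*))^T(z^k-z^*)+(w^k)^Tz^*+(w^*)^Tz^k\ge0. \tag{3.7}$$

The formula for $u^{k+1}$ in (2.4) and Eqs. (2.5) and (2.6) remain true when all of $u,v,y,z$ are replaced by $z^*$ and $g$ by $g^*$. We subtract these relations and use $M^{-1}A=I-H$ and $M^{-T}A=I-H^*$. This shows that (3.2) holds with

$$u=u^k-z^*,\qquad y=y^k-z^*,\qquad e=e^{k+1},$$

the primed vectors being the errors at index $k+1$.

Let $t^0=0$, and define $t^{k+1}$ by (3.3). The initial triple is consistent because $u^0=y^0$. By Lemma 3.1 and (3.7), the numbers $V_k=V(u^k-z^*,t^k)$ satisfy

$$V_k\le\varrho(s)^{2k}V_0=\varrho(s)^{2k}\|z^0-z^*\|_A^2. \tag{3.8}$$

It remains to bound $\zeta=z^{k+1}-z^*$ in terms of $V_k$. We apply Lemma 3.1 to the same triple at index $k$, this time with

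$$e=e^{k+1}+\tfrac s2A^{-1}M\zeta .$$

This changes $u'$ by $-(I-H)\frac s2A^{-1}M\zeta=-\frac s2\zeta$, so now $z'=\zeta/2$. Using $V\ge0$, (3.4), (3.7) and part 1 of Lemma 2.1, we get

$$(1-s)V_k\ge s(e^{k+1},\zeta)_A+\frac{s^2}2\zeta^TM\zeta\ge\frac{s^2}4\|\zeta\|_A^2 .$$

Since $1-s\le2\varrho(s)^2$, (3.8) yields $\|\zeta\|_A^2\le8s^{-2}\varrho(s)^{2k+2}\|z^0-z^*\|_A^2$. This proves (3.6). The other statements follow from $\varrho(s)\le e^{-s}$ and $\varrho(s)=\sqrt{1-s^2}/(1+s)$. □

*Remark 3.1* By Lemma 2.1, the largest admissible $s^2$ is the smallest eigenvalue of $P^{-1}A$, where $P=MW^{-1}M^T$ is the symmetrized preconditioner. Any positive lower bound for this eigenvalue may be used. For a linear system, Chebyshev acceleration on $[s^2,1]$ has factor $\varrho(s)^2$. Compared with that bound, the constraints and the nonlinearity cost a factor of two in the asymptotic number of iterations.

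*Remark 3.2* The nonlinearity enters the error estimate only through (3.7). Hence (3.6) also holds for $0\in Az+\mathcal T(z)$ with $\mathcal T$ maximal monotone, if (2.3) is replaced by $g=r-sMz\in\mathcal T(z)$. Suppose that $\mathcal T$ acts separately on blocks of variables, and that $M$ is block triangular with multiples of the identity as diagonal blocks. Then a sweep takes one resolvent per block. This covers two-sided bounds, $\ell_1$ terms and products of convex cones.

We now choose the parameters of the SOR version. The matrix estimate in the following proof is the classical one for SSOR (Axelsson 1972).

**Theorem 3.2** *Assume (H). Let $\mu>0$ and $\delta\ge0$ satisfy*

$$D\preceq\mu A,\qquad LD^{-1}L^T-\tfrac14D\preceq\delta A,$$

*and set*

$$\eta=\sqrt{\frac{\delta+1/2}{\mu}},\qquad \alpha=\frac2{1+2\eta},\qquad s=\Big(\sqrt{\mu(\delta+\tfrac12)}+\tfrac12\Big)^{-1/2}.$$

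*Then $(D/\alpha-L,\,s)$ is admissible for $A$. If (1.2) holds, one may take $\delta=0$ and $\mu=\kappa$. Algorithm 2.1 then reduces the error by a factor $\varepsilon\le\frac12$ in $O(\kappa^{1/4}\log(\kappa/\varepsilon))$ iterations, with an absolute implied constant.*

*Proof* Comparison of diagonal entries gives $\mu\ge1$, so $s<1$. Put $B=D/2-L$. Then $B+B^T=A$, $M=\eta D+B$ and $W=2\eta D$. Moreover,

$$BD^{-1}B^T=\tfrac12A+LD^{-1}L^T-\tfrac14D\preceq(\delta+\tfrac12)A .$$

Therefore

$$MW^{-1}M^T=\frac{\eta^2D+\eta A+BD^{-1}B^T}{2\eta}\preceq\Big(\frac{\eta\mu}2+\frac12+\frac{\delta+1/2}{2\eta}\Big)A=s^{-2}A,$$

and Lemma 2.1 applies. Condition (1.2) says that $LD^{-1}L^T\preceq D/4$, and we always have $D\preceq\lambda_{\max}(A)I\preceq\kappa A$. The iteration count follows from Theorem 3.1. □

When systems with $A$ can be solved, there is a variant in which both the forward and the backward sweep evaluate the modulus, as in Algorithm 3.1 of Huang and Ma (2018). This variant will attain the lower bound of Sect. 4.

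**Algorithm 3.1** Let $M$ and $s$ be as in Algorithm 2.1, and choose $y^0\in R^n$. For $k=0,1,2,\dots$, select $M_k\in\{M,M^T\}$ and compute $(z^{k+1},w^{k+1})$ by a sweep with data $\big(M_k,\ s,\ (sM_k-A)y^k\big)$. Then compute $v^{k+1}$ and $y^{k+1}$ from

$$Av^{k+1}=w^{k+1}-\Psi(z^{k+1}),\qquad y^{k+1}=\frac{(1-s)y^k+s(z^{k+1}+v^{k+1})}{1+s}.$$

In the two-step version, $M_k$ alternates between $M$ and $M^T$.

**Theorem 3.3** *Under the assumptions of Theorem 3.1, every step of Algorithm 3.1 satisfies*

$$\|y^{k+1}-z^*\|_A\le\varrho(s)\,\|y^k-z^*\|_A .$$

*Proof* We apply Lemma 3.1 to the admissible pair $(M_k,s)$, with $u=y=y^k-z^*$, $t=0$ and $e=z^*-v^{k+1}$. The sweep is that of Algorithm 2.1 with $u^k=y^k$ and with $M_k$ in place of $M$. Hence $z'=z^{k+1}-z^*$, and $(e,z')_A\ge0$ as in (3.7). By (3.2) and (3.3), $Ht'=(u'+e)/(1+s)$, so

$$u'-sHt'=\frac{u'-se}{1+s}=y^{k+1}-z^* .$$

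Thus $\|y^{k+1}-z^*\|_A^2\le V(u',t')\le\varrho(s)^2\|y^k-z^*\|_A^2$. □

Finally, we allow a nonsymmetric matrix and a coupled nonlinearity. Since (3.6) has the same norm on both sides, Algorithm 2.1 can serve as the inner solver of the standard contraction iteration for strongly monotone problems.

**Theorem 3.4** *Let $A\in R^{n\times n}$, and write $Az+\Psi(z)=F(z)+\Psi_0(z)$, where $\Psi_0$ is diagonal, continuous and nondecreasing. Suppose that there are a symmetric positive definite $A_0$ and constants $0<c_1\le c_2$ such that, for all $y,z\ge0$,*

$$(F(y)-F(z))^T(y-z)\ge c_1\|y-z\|_{A_0}^2,\qquad \|F(y)-F(z)\|_{A_0^{-1}}\le c_2\|y-z\|_{A_0}.$$

*Let $(M,s)$ be admissible for $A_0$, with $M$ lower triangular, and put $\chi=c_1/c_2$ and $\tau=c_1/c_2^2$. Given $z\ge0$, let $\widehat z$ be the result of $\lceil s^{-1}\ln(24/(s\chi^2))\rceil$ iterations of Algorithm 2.1, started at $z$, for the matrix $A_0$ and the diagonal function $\tau\Psi_0(\cdot)+\tau F(z)-A_0z$. Then (1.1) has a unique solution $z^*$, and*

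$$\widehat z\ge0,\qquad\|\widehat z-z^*\|_{A_0}\le(1-\chi^2/4)\,\|z-z^*\|_{A_0}.$$

*Proof* Let $\Phi(z)$ be the exact solution of the inner problem. The fixed points of $\Phi$ are the solutions of (1.1). The monotonicity argument of (3.7) and the Cauchy–Schwarz inequality give

$$\|\Phi(y)-\Phi(z)\|_{A_0}^2\le\|y-z-\tau A_0^{-1}(F(y)-F(z))\|_{A_0}^2\le(1-\chi^2)\|y-z\|_{A_0}^2 .$$

Hence $\Phi$ has a unique fixed point $z^*$. By Theorem 3.1,

$$\|\widehat z-\Phi(z)\|_{A_0}\le\frac{\chi^2}8\|z-\Phi(z)\|_{A_0}\le\frac{\chi^2}4\|z-z^*\|_{A_0}.$$

Adding $\|\Phi(z)-z^*\|_{A_0}\le(1-\chi^2/2)\|z-z^*\|_{A_0}$ proves the claim. □

## 4 The optimal convergence factor

For a nonempty proper subset $S$ of $\{1,\dots,n\}$, let $\Pi_S$ be the matrix that sets the components outside $S$ to zero. Define $K_S=\|\Pi_S\|_A$ and

$$\gamma_S=\max\{x^TAy:\ \Pi_Sx=x,\ \Pi_Sy=0,\ \|x\|_A=\|y\|_A=1\}<1 .$$

Minimizing $\|x+y\|_A$ over the vectors $y$ with $\Pi_Sy=0$ shows that

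$$K_S^{-2}=1-\gamma_S^2. \tag{4.1}$$

Since $K_S=\|A^{1/2}\Pi_SA^{-1/2}\|_2$, transposition shows that $A$ and $A^{-1}$ have the same $K_S$, and hence the same $\gamma_S$. The number $K(A)$ in (1.3) is the maximum of $K_S$ over the initial segments $S=\{1,\dots,j\}$.

### 4.1 The optimal splitting

We optimize over all lower triangular matrices $M$. This includes every choice of relaxation parameters and diagonal shifts.

**Theorem 4.1** *Let $A$ be symmetric positive definite and $0<s\le1$. There is a lower triangular $M$ for which $(M,s)$ is admissible if and only if $s\le1/K(A)$. Consequently, the best factor in Theorems 3.1 and 3.3 is*

$$\varrho_*=\sqrt{\frac{K(A)-1}{K(A)+1}} .$$

*Proof* Put $G=A^{-1}$ and $\sigma=\sqrt{1-s^2}<1$. We seek a lower triangular $\Gamma$ with $\|I-\Gamma A\|_A\le\sigma$. Such a matrix is automatically nonsingular, and then $M=\Gamma^{-1}$.

With $X=G-\Gamma$, the norm condition reads $\|A^{1/2}XA^{1/2}\|_2\le\sigma$, that is,

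$$\begin{pmatrix}\sigma G&X^T\\X&\sigma G\end{pmatrix}\succeq0. \tag{4.2}$$

The matrix $\Gamma$ is lower triangular exactly when $x_{il}=g_{il}$ for $i<l$. The entry $x_{il}$ occupies position $(n+i,l)$ in (4.2). Hence the prescribed entries of (4.2) are precisely those at distance less than $n$ from the diagonal.

By Lemma 2.2, a suitable $X$ exists if and only if the principal submatrices on the indices $j+1,\dots,j+n$ are positive semidefinite for $0\le j\le n$. For $j=0$ and $j=n$, they equal $\sigma G$. For the other $j$, with $S=\{1,\dots,j\}$ and its complement $S'$, they are

$$\begin{pmatrix}\sigma G_{S'S'}&G_{S'S}\\G_{SS'}&\sigma G_{SS}\end{pmatrix}.$$

This matrix is positive semidefinite if and only if $\sigma\ge\gamma_S$. By (4.1), this means that $s\le1/K_S$. □

*Remark 4.1* The choice $M=\frac12(\lambda_{\min}(A)+\lambda_{\max}(A))I$ admits $s=2\sqrt\kappa/(\kappa+1)$. Hence

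$$\varrho_*\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Since $K(A)$ is invariant under symmetric diagonal scaling, $\kappa$ may here be replaced by its infimum over all such scalings. Section 5 shows that $K(A)$ can stay bounded while $\kappa\to\infty$. The optimal $M$ may be dense, and we do not claim that it is cheap to compute.

### 4.2 A lower bound for arbitrary methods

We next compare our methods with methods that may use unlimited memory and computation. Such a method could solve a fully specified problem directly, so the constraints must be given by an oracle.

Let $C_1,\dots,C_n\subset R^p$ be closed convex cones with dual cones $C_i^*$, and put $\mathcal A=A\otimes I_p$. We consider the problem

$$z_i\in C_i,\qquad w_i=(\mathcal Az+q)_i\in C_i^*,\qquad z_i^Tw_i=0,\qquad i=1,\dots,n. \tag{4.3}$$

The linear complementarity problem is the case $p=1$, $C_i=[0,\infty)$.

A *method* is a deterministic procedure that knows $A$, $p$ and $q$. It learns about the cones only by requesting Euclidean projections $\mathrm{Proj}_{C_i}(x)$ of vectors of its choice. Equivalently, it requests the modulus $2\,\mathrm{Proj}_{C_i}(x)-x$. We distinguish three kinds of steps.

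- A *forward sweep* makes one request for each $i=1,\dots,n$ in turn, and each request may depend on all earlier answers.
- A *backward sweep* does the same in the reverse order.
- A *simultaneous step* makes one request for each $i$, and all are chosen before any is answered.

The cone versions of projected gradient methods and of the methods of Bai (2010), with any splitting, use simultaneous steps.

By Remark 3.2, Theorems 3.1 and 3.3 hold for (4.3) with $M\otimes I_p$ in place of $M$. The sweep of Lemma 2.3 becomes

$$z_i=\mathrm{Proj}_{C_i}\Big(\frac{r_i-s\sum_{j\ne i}m_{ij}z_j}{sm_{ii}}\Big),$$

which is a sweep in the present sense.

For a fixed $S$, a *stage* consists of two adaptive lists of requests, one with indices in $S$ and one with indices outside $S$. Either list may be empty. Neither may use the answers to the other until the stage has ended.

**Theorem 4.2** *Let $A$ be symmetric positive definite, let $S$ be a nonempty proper subset of $\{1,\dots,n\}$, and let $p\ge J+n+r+2$. For every method that makes at most $J$ requests in $r$ stages, there are a vector $q$ and linear subspaces $C_1,\dots,C_n$ for which the solution $z^*$ of (4.3) is nonzero and the output $\widehat z$ satisfies*

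$$\|\widehat z-z^*\|_{\mathcal A}\ge\varrho(1/K_S)^{r+1}\|z^*\|_{\mathcal A}.$$

*Proof* Write $s=1/K_S$, $\gamma=\gamma_S$ and $\varrho=\varrho(s)$. We may assume that $\gamma>0$, since otherwise $\varrho=0$. By (4.1),

$$\gamma\varrho=1-s,\qquad\gamma/\varrho=1+s. \tag{4.4}$$

Let $S_l=S$ for even $l$, and let $S_l$ be the complement of $S$ for odd $l$. Choose $\phi_0$ and $\phi_1$, supported in $S_0$ and $S_1$, with unit energy norm and $\phi_0^TA\phi_1=-\gamma$. Extend them periodically by $\phi_{l+2}=\phi_l$. Since this pair is extremal, the Lagrange conditions give

$$x^TA\phi_{l\pm1}=-\gamma\,x^TA\phi_l\quad\text{for all }x\text{ supported in }S_l. \tag{4.5}$$

*The instances.* For orthonormal vectors $f_0,\dots,f_{r+1}\in R^p$, put

$$a_0=f_0,\qquad a_l=f_{l-1}+f_l\quad(1\le l\le r),\qquad a_{r+1}=f_r+\sqrt s\,f_{r+1}.$$

Then $a_l^Ta_{l+1}=1$, and $a_l^Ta_j=0$ when $|l-j|\ge2$. Define

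$$C_i=\mathrm{span}\{a_l:\ i\in S_l\},\qquad q=-s\,(\Pi_SA\phi_0)\otimes f_0 .$$

We claim that the solution is

$$z^*=\sum_{l=0}^{r+1}\varrho^l\,\phi_l\otimes a_l .$$

The product $C$ of the subspaces $C_i$ is spanned by the vectors $x\otimes a_l$ with $x$ supported in $S_l$. Thus $z^*\in C$, and we must show that $\mathcal Az^*+q$ is orthogonal to these vectors. By (4.5), we have $(x\otimes a_l)^T\mathcal Az^*=c_l\varrho^l\,x^TA\phi_l$, where

$$c_0=1-\gamma\varrho,\qquad c_l=2-\gamma\varrho-\gamma/\varrho\quad(1\le l\le r),\qquad c_{r+1}=1+s-\gamma/\varrho .$$

By (4.4), $c_0=s$ and all other $c_l$ vanish. On the other hand, $(x\otimes a_l)^Tq$ equals $-s\,x^TA\phi_0$ for $l=0$ and vanishes for $l\ge1$. This proves the claim.

It follows that $\|z^*\|_{\mathcal A}^2=-q^Tz^*=s$. The component of $z^*$ along $f_{r+1}$ is $\sqrt s\,\varrho^{r+1}\phi_{r+1}\otimes f_{r+1}$, and components along orthogonal directions of $R^p$ are $\mathcal A$-orthogonal. The asserted inequality therefore holds whenever all blocks of $\widehat z$ are orthogonal to $f_{r+1}$.

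*The choice of the vectors $f_l$.* Fix $f_0$, which determines $q$, and run the method. At the start of stage $l$, where $1\le l\le r$, the vectors $f_0,\dots,f_{l-1}$ have been chosen. Since the two lists of the stage are independent, we may proceed as follows.

1. Answer the requests with indices in $S_{l-1}$ by projecting onto $\mathrm{span}\{a_{l-1},a_{l-3},\dots\}$.
2. Choose a unit vector $f_l$ orthogonal to $f_0,\dots,f_{l-1}$ and to all vectors submitted so far.
3. Answer the requests with indices in $S_l$ by projecting onto $\mathrm{span}\{a_l,a_{l-2},\dots\}$.

At the end, choose a unit vector $f_{r+1}$ orthogonal to the previous $f_l$, to all submitted vectors and to the $n$ blocks of $\widehat z$. The bound on $p$ makes all these choices possible.

A vector submitted in step 1 of stage $l$ is orthogonal to $a_j$ for $j\ge l+1$. A vector submitted in step 3 is orthogonal to $a_j$ for $j\ge l+2$. Since the $a_j$ of equal parity are mutually orthogonal, every answer is the true projection onto the final subspace $C_i$. The method therefore returns $\widehat z$ on the instance constructed. □

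For a given kind of step, let $\mathcal E_k(A)$ be the infimum of the numbers $c$ with the following property: for every $p$, some method with $k$ such steps guarantees $\|\widehat z-z^*\|_{\mathcal A}\le c\|z^*\|_{\mathcal A}$ for all $q$ and all cones.

**Theorem 4.3** *Let $A$ be symmetric positive definite, and let $\varrho_*$ be as in Theorem 4.1.*

1. *For sweeps that are alternately forward and backward,*
$$\varrho_*^{\,k+2}\le\mathcal E_k(A)\le\varrho_*^{\,k}.$$
*Thus the optimal asymptotic factor of a pair of sweeps is exactly $(K(A)-1)/(K(A)+1)$.*
2. *For forward sweeps only, $\varrho_*^{\,2k+1}\le\mathcal E_k(A)\le\varrho_*^{\,k}$.*
3. *For simultaneous steps, $\mathcal E_k(A)\ge\varrho(1/K_S)^{k+1}$ for every nonempty proper subset $S$.*

*Proof* The upper bounds follow from Theorem 3.3 with $y^0=0$ and the splitting of Theorem 4.1.

For the lower bounds in parts 1 and 2, take an initial segment $S$ with $K_S=K(A)$. Each sweep passes between $S$ and its complement once. If the directions alternate, each sweep starts on the side where the previous one ended, so $k$ sweeps form $k+1$ stages. If all sweeps are forward, they form $2k$ stages. In part 3, each step is one stage for every $S$. In each case we apply Theorem 4.2 with $J=kn$. □

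*Remark 4.2* By part 2, Algorithm 2.1 with the optimal splitting is asymptotically within a factor of two, in the number of sweeps, of every deterministic method based on forward sweeps. The lower bounds concern (4.3) with cones of large dimension. They do not restrict methods that use the explicit form of the orthant, such as active set methods.

## 5 Model problems

We now give explicit splittings for problems on grids. All figures in this section come from proved bounds, and no numerical experiments are reported.

Consider the grid $\{1,\dots,m\}^d$ in lexicographic order, with $m\ge2$, $n=m^d$ and $h=1/(m+1)$. For a function $f$ on $[-\pi,\pi]^d$, let $T(f)$ be the multilevel Toeplitz matrix whose entry in position $(k,l)$ is the Fourier coefficient of $f$ with index $k-l$. For real vectors $x$ and $y$,

$$x^TT(f)y=\int f\,\widehat y\,\overline{\widehat x},\qquad \widehat x(\theta)=\sum_lx_l\mathrm e^{\mathrm il\cdot\theta}, \tag{5.1}$$

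where the integral is taken with respect to normalized Lebesgue measure. For $\beta>0$, put

$$T_\beta=T(f_\beta),\qquad f_\beta(\theta)=\sum_{j=1}^d|1-\mathrm e^{\mathrm i\theta_j}|^\beta .$$

This is a model of an elliptic operator of order $\beta$, and its condition number has order $h^{-\beta}$. The matrix $T_2$ is the usual discrete Laplacian. The orders $\beta<1$, $\beta=1$ and $\beta=4$ occur in fractional obstacle problems, boundary formulations of contact problems and plate problems, respectively.

**Theorem 5.1** *Let $0<\beta\le1$ or $\beta\ge2$, and let $s_\beta$ be given by Table 1. Suppose that $A$ is symmetric and that $c_1T_\beta\preceq A\preceq c_2T_\beta$ or $c_1T_\beta\preceq A^{-1}\preceq c_2T_\beta$, with $c_1>0$. Then there is an explicit lower triangular $M$ such that $(M,\,s_\beta\sqrt{c_1/c_2})$ is admissible for $A$. The matrix $M$, or $M^{-1}$ in the second case, has at most $d+1$ nonzero entries per row if $\beta\ge2$, and at most $dm$ if $\beta\le1$.*

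**Table 1** Bounds on the asymptotic number of iterations of Algorithm 2.1 per error reduction by a factor $\mathrm e$, for $A=T_\beta$

| Order | $1/s_\beta$ | Order of $\sqrt\kappa$ |
|---|---|---|
| $0<\beta<1$ | $1/\cos(\pi\beta/2)$ | $h^{-\beta/2}$ |
| $\beta=1$ | $4\ln(1/h)$ | $h^{-1/2}$ |
| $\beta=2$ | $h^{-1/2}$ | $h^{-1}$ |
| $\beta>2$ | $h^{-(\beta-1)/2}$ | $h^{-\beta/2}$ |

*Proof* By parts 2 and 3 of Lemma 2.1, it suffices to treat $A=T_\beta$.

Let $\beta=2$. Then $D=2dI$, and $L$ is a sum of $d$ shift matrices, so (1.2) holds. We apply Theorem 3.2 with $\delta=0$ and $\mu=1/(2\sin^2(\pi h/2))$. This gives $\eta=\sin(\pi h/2)\ge h$ and

$$\alpha=\frac2{1+2\sin(\pi h/2)},\qquad s^2=\frac{2\sin(\pi h/2)}{1+\sin(\pi h/2)}\ge h. \tag{5.2}$$

Let $0<\beta<1$, and put $c=\cos(\pi\beta/2)$. Let $B=T(b)$, where $b(\theta)=\sum_j(1-\mathrm e^{\mathrm i\theta_j})^\beta$. By the binomial series, $B$ is lower triangular with at most $dm$ nonzero entries per row. Since $|\arg(1-\mathrm e^{\mathrm i\theta_j})|\le\pi/2$, we have $\mathrm{Re}\,b\ge cf_\beta$ and $|b|\le f_\beta$. By (5.1),

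$$B+B^T\succeq2cT_\beta,\qquad |x^TBy|\le\|x\|_{T_\beta}\|y\|_{T_\beta}.$$

The second inequality means that $B^TT_\beta^{-1}B\preceq T_\beta$. Hence $M=B/c$ satisfies

$$M+M^T-T_\beta\succeq T_\beta\succeq c^2M^TT_\beta^{-1}M,$$

which is (2.1) with $s=c$.

The other cases follow by comparison. Fix a direction $j$ and a vector $x$ with $\|x\|_2=1$, and put $I_\beta=\int|1-\mathrm e^{\mathrm i\theta_j}|^\beta|\widehat x|^2$. For $0<\beta'\le\beta$, we have $I_\beta\le2^{\beta-\beta'}I_{\beta'}$, and Jensen's inequality gives $I_{\beta'}\le I_\beta^{\beta'/\beta}$. Also $I_2\ge4\sin^2(\pi h/2)\ge4h^2$, and hence $I_1\ge2h^2$. Summing the resulting estimates over $j$, we get

$$(2h)^{\beta-2}T_2\preceq T_\beta\preceq2^{\beta-2}T_2\qquad(\beta>2),$$

$$(2h^2)^\nu T_{1-\nu}\preceq T_1\preceq2^\nu T_{1-\nu}\qquad(0<\nu<1).$$

For $\beta>2$, part 2 of Lemma 2.1 and (5.2) now allow $s^2=h^{\beta-1}$. For $\beta=1$, we take $\nu=1/(2\ln(1/h))$ and obtain

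$$s=h^\nu\sin(\pi\nu/2)\ge\mathrm e^{-1/2}\nu\ge\frac1{4\ln(1/h)} .\qquad\square$$

For $\beta<1$, the factor for $T_\beta$ is $\tan(\pi\beta/4)$, independently of the mesh and the dimension. The sector argument used here goes back to Helson and Szegő (1960), in their study of the angle between past and future.

*Example 5.1* Let $A$ be the Toeplitz matrix with the fourth-order accurate stencil $\frac1{12}(1,-16,30,-16,1)$ in each direction. It has positive off-diagonal entries and is not an $H$-matrix on fine grids, so the $H_+$-matrix theory does not apply. However, $A=T_2+T_4/12$, so $T_2\preceq A\preceq\frac43T_2$. For every $\Psi$ as in (H), Algorithm 2.1 needs $O(h^{-1/2}\log(1/(h\varepsilon)))$ iterations, each with $O(dn)$ matrix work.

The last result shows that the order $h^{-1/2}$ for the Laplacian cannot be improved by another triangular splitting or another fixed ordering.

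**Theorem 5.2** *Let $A=T_2$.*

1. *In lexicographic order, $K(A)\le h^{-1/2}$. In every ordering of the grid points, $K(A)\ge c_dh^{-1/2}$, where $c_d>0$ depends only on $d$.*
2. *If $S$ is a color class of the checkerboard coloring, then $K_S=1/\sin(\pi h)$.*

*Consequently, in the model of Sect. 4.2 and for fixed $d$, the optimal asymptotic number of steps per digit has order $h^{-1/2}$ for lexicographic sweeps and order $h^{-1}$ for simultaneous steps.*

*Proof* The upper bound in part 1 follows from (5.2) and Theorem 4.1.

For the lower bound, let $x_l=\prod_j\sin(\pi hl_j)$. Then $Ax=\lambda x$ with $0<\lambda\le d\pi^2h^2$, and $\|x\|_A^2\le d\pi^2h^{2-d}$. For every set $S$,

$$\|\Pi_Sx\|_A^2=\lambda\|\Pi_Sx\|_2^2+\sum x_kx_l,$$

where the sum runs over the grid edges with $k\in S$ and $l\notin S$.

The points with $\frac14\le hl_j\le\frac34$ for all $j$ form a subgrid of side $m'\ge\max\{2,1/(3h)\}$, on which $x_l\ge2^{-d/2}$. In any ordering, some initial segment $S$ contains between one quarter and three quarters of this subgrid. By the edge-isoperimetric inequality of Bollobás and Leader (1991), at least $(m')^{d-1}$ edges of the subgrid join such a set to its complement. Hence

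$$K_S^2\ge\frac{2^{-d}(3h)^{1-d}}{d\pi^2h^{2-d}},$$

which is a constant multiple of $1/h$.

In part 2, both diagonal blocks of $A$ equal $2dI$. Therefore $\gamma_S$ is the spectral radius $\cos(\pi h)$ of the Jacobi matrix, and (4.1) gives $K_S$.

The final statement follows from Theorem 4.3. The lower bound for simultaneous steps is matched by Algorithm 3.1 with $M=D$ and $s=\sin(\pi h)$. □

For example, let $h=10^{-3}$. With the parameters (5.2), the bound for Algorithm 2.1 is asymptotically about 41 iterations per decimal digit. In the same projection model, every method with simultaneous steps needs about 733 steps per digit in the worst case.

## 6 Conclusions

Under assumption (H), the square-root acceleration of symmetric splitting methods carries over from linear systems to complementarity problems. It holds from every initial vector and uses only triangular solves. Under Young's condition, it gives a fourth-root dependence on the condition number, up to a logarithm. An outer iteration extends the result to nonsymmetric and coupled problems that are strongly monotone and Lipschitz continuous in an energy norm.

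The best factor over all triangular splittings is determined by the basis constant $K(A)$. For cones accessed by projections, this constant also gives the exact optimal asymptotic factor of deterministic two-step methods. In that model, evaluating the modulus one component at a time can lower the order of the iteration count.

Two questions remain open. One is the exact optimal factor for forward sweeps alone, which lies between $\varrho_*^2$ and $\varrho_*$. The other is whether $s$ can be chosen adaptively without loss in the factor.
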